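# Sharp convergence rates and lower complexity bounds for general systems of variational inequalities in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a real infinite-dimensional $L_p$ space, $2<p<\infty$. We study general systems of variational inequalities with two inverse-strongly accretive mappings, one of which is defined on all of $X$ and has oscillation bounded below on a fixed ball. For step sizes inside the usual range and solutions in a fixed ball, we determine the optimal worst-case error after $n$ steps of a nonexpansive iterative scheme. This class contains the explicit hybrid viscosity methods of Latif, Al-Mazrooei, Bin Dehaish and Yao. The error has order $1$ for $p<6$, $(\log n)^{-1/4}$ for $p=6$, and $n^{-1/k}$ for $p>6$, where
$$k=\frac{2p-2}{(p-2)M_p^2-1},\qquad M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}.$$
We also find the exact worst-case order for their implicit methods. For $p\le6$, the same lower bounds in $n$ hold for all randomized algorithms using $n$ evaluations. In particular, accuracy $\epsilon$ in $L_6$ costs $\exp(\Theta(\epsilon^{-4}))$ evaluations. For $p>6$, the optimal exponent for arbitrary algorithms is determined within a factor $2-2/p$.

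**MSC:** 47H06; 47H09; 47J20; 47J25

**Keywords:** general system of variational inequalities; inverse-strongly accretive mapping; viscosity approximation; rate of convergence; lower complexity bound

## 1 Introduction

Let $X$ be a real infinite-dimensional $L_p$ space with $2<p<\infty$, for example $L_p[0,1]$ or $\ell_p$. Such a space is uniformly convex and 2-uniformly smooth. Write $a^{\langle q\rangle}=|a|^q\operatorname{sgn}a$. The generalized and normalized duality mappings of $X$ are
$$J_px=x^{\langle p-1\rangle},\qquad Jx=\|x\|^{2-p}J_px.$$
Let $C\subset X$ be a nonempty closed convex set admitting a sunny nonexpansive retraction $\Pi_C:X\to C$.

**Definition 1.1** For $B:C\to X$, put $D_B(x,y)=\langle Bx-By,J(x-y)\rangle$. We call $B$

(i) accretive if $D_B(x,y)\ge0$;

(ii) $\alpha$-strongly accretive if $D_B(x,y)\ge\alpha\|x-y\|^2$;

(iii) $\alpha$-inverse-strongly accretive if $D_B(x,y)\ge\alpha\|Bx-By\|^2$.

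Here $\alpha>0$, and the inequalities are required for all $x,y\in C$.

Following Ceng, Wang and Yao [2] and Yao *et al.* [3], Latif *et al.* [1] considered the general system of variational inequalities (GSVI) for a pair $(x^*,y^*)\in C\times C$:
$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

**Lemma 1.1** (See [1, Lemma 3.1]) *Put $G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2)$. The solutions of (1.1) are the pairs with $x^*=Gx^*$ and $y^*=\Pi_C(I-\mu_2B_2)x^*$.*

For inverse-strongly accretive mappings, Aoyama, Iiduka and Takahashi [4] proved a weak convergence theorem for a single inequality. In [1], two implicit and two explicit schemes are shown to converge strongly, but no rate is given. Quantitative results on such schemes give rates of metastability [5, 6], or rates of convergence when a modulus of uniform accretivity is assumed [6, 7]. We ask what the best error estimate is when no such modulus is assumed.

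The mappings $B_1x=\epsilon(x-z)$ with $\epsilon\to0$ show that some normalization is needed. We use a quantitative form of the condition that $B_1$ is not constant.

**Definition 1.2** For $\eta>0$, let $\mathcal B_\eta$ be the set of 1-inverse-strongly accretive mappings $B:X\to X$ such that $\|Ba-Ba'\|\ge\eta$ for some $a,a'$ of norm at most 2. Fix $\eta>0$ and $\mu_1,\mu_2\in(0,2/(p-1))$. We call GSVI (1.1) *admissible* if $B_1\in\mathcal B_\eta$, the mapping $B_2:C\to X$ is 1-inverse-strongly accretive, and there is a solution with $\|x^*\|,\|y^*\|\le1$.

After rescaling, every nonconstant inverse-strongly accretive mapping on $X$ belongs to some $\mathcal B_\eta$. Put
$$M_p=\max_{0\le t\le1}\frac{t-t^{p-1}}{1+t^p}=\max_{\tau\ge0}\frac{\sinh((1-2/p)\tau)}{\cosh\tau},\qquad \vartheta=(p-2)M_p^2-1.$$
The second formula shows that $M_p\in(0,1)$ increases with $p$. For $p=6$, the first quotient equals $w/(1+w^2)$ with $w=1/t-t$, so $M_6=1/2$. Thus $\vartheta$ has the sign of $p-6$. For $p>6$, let $k=(2p-2)/\vartheta$. This number tends to infinity as $p\downarrow6$ and to 2 as $p\to\infty$.

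In this paper, we obtain the following orders for the worst-case distance to the solution over admissible systems.

| Method | $2<p<6$ | $p=6$ | $p>6$ |
|---|---|---|---|
| Implicit schemes of [1], parameter $t$ | $1$ | $(\log\frac1t)^{-1/4}$ | $t^{1/(k+1)}$ |
| Best nonexpansive scheme, $n$ steps | $1$ | $(\log n)^{-1/4}$ | $n^{-1/k}$ |
| Best algorithm, $n$ evaluations | $1$ | $(\log n)^{-1/4}$ | between $n^{-(2-2/p)/k}$ and $n^{-1/k}$ |

The upper bounds hold for every $\eta>0$. The lower bounds hold for $\eta\le\eta_p$, where $\eta_p>0$ depends only on $p$, and the extremal system may depend on $t$ or $n$. The second row is attained by plain iteration of $G$, so no choice of viscosity or relaxation parameters improves its order. We do not close the gap in the last entry.

The main step is to find the exact order of the modulus of accretivity of $\mathcal B_\eta$ (Section 3). The constant $M_p$, and the use of multipliers to test an operator on $L_p$, appear in the work of Martín, Merí and Popov on the numerical index [8]. Wu [9] recently used random test vectors to prove rigidity results for Lipschitz mappings with locally compact displacement. Our last lower bound uses a chain construction in the tradition of Nemirovski and Yudin [10], with random directions and thresholds as in Woodworth and Srebro [11].

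## 2 Preliminaries

Throughout, $m=M_p^2$ and $s=1/m>1$, so that $p-2=(1+\vartheta)s$. The letters $c,K$ denote positive constants that may change from line to line. We write $D$ for $D_B$ when $B$ is clear.

**Lemma 2.1** (See [12]) *There is $c_p>0$ such that, for all $x,y\in X$,*
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+(p-1)\|y\|^2,$$
$$\|x+y\|^p\ge\|x\|^p+p\langle y,J_px\rangle+c_p\|y\|^p.$$

In particular, every 1-inverse-strongly accretive $B$ satisfies
$$\|(I-\mu B)x-(I-\mu B)y\|^2\le\|x-y\|^2-\mu\bigl(2-(p-1)\mu\bigr)D(x,y).\tag{2.1}$$

**Lemma 2.2** *There is an $L_p$ space $\tilde X\supset X$ containing disjoint unit vectors $e_1,e_2,\dots$, each disjoint from $X$, such that every 1-inverse-strongly accretive mapping on $X$ extends to one on $\tilde X$.*

*Proof* Let $\tilde X$ be the ultrapower of $X$ along a free ultrafilter on $\mathbb N$. As a Banach lattice, it is an $L_p$ space [13]. Extend $B$ coordinatewise. The defining inequality is preserved because $J$ also acts coordinatewise.

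Choose disjoint unit vectors $e_{ij}\in X$, and let $e_i$ be the class of $(e_{ij})_j$. For $x\in X$ we have $\sum_j\||x|\wedge|e_{ij}|\|^p\le\|x\|^p$, so $e_i$ is disjoint from $x$. □

**Lemma 2.3** *If $x,h\in X$ and $\|x\|=1$, then*
$$\langle h,J_px\rangle\langle x,J_ph\rangle\ge-m\|h\|^p.\tag{2.2}$$
*Moreover, there is a two-valued random variable $\zeta$ with*
$$\mathbb E|\zeta|^p=1,\qquad\mathbb E\zeta>0,\qquad\mathbb E\zeta\;\mathbb E\zeta^{\langle p-1\rangle}=-m.\tag{2.3}$$

*Proof* We show that $-\mathbb E\zeta\,\mathbb E\zeta^{\langle p-1\rangle}\le m\,\mathbb E|\zeta|^p$ for every $p$-integrable $\zeta$. Applied to $h/x$ under the probability density $|x|^p$, this gives (2.2).

For a fixed mean, the inequality is linear in the law of $\zeta$. Every integrable law is a mixture of laws with the same mean and at most two atoms. The case without a sign change is trivial. By homogeneity, we may therefore assume that $\zeta$ takes the values $a>0$ and $-1$ with probabilities in the ratio $q:1$. With $z=qa^{p/2}$,
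$$\frac{-\mathbb E\zeta\,\mathbb E\zeta^{\langle p-1\rangle}}{\mathbb E|\zeta|^p}=\frac{(1-qa)(qa^{p-1}-1)}{(1+q)(1+qa^p)}=\frac{a^{p/2-1}+a^{1-p/2}-z-z^{-1}}{a^{p/2}+a^{-p/2}+z+z^{-1}}.$$
This is largest at $z=1$, where it equals $\sinh^2((1-2/p)\tau)/\cosh^2\tau$ with $e^{2\tau}=a^{p/2}$. Its maximum is thus $m$. A suitable multiple of a maximizer satisfies (2.3). □

**Lemma 2.4** *Let $B$ be 1-inverse-strongly accretive on an $L_p$ space. Let $h,h'$ have norm at most $r$ and be disjoint from $d\ne0$. Then, for every $z$,*
$$\|B(z+h)-B(z+h')\|\le2r^{p-1}\|d\|^{2-p}+D(z+d,z-d)^{1/2}.$$

*Proof* Put $g=B(z+h)-\frac12(B(z+d)+B(z-d))$. Add the defining inequalities for the two pairs $(z+h,z\pm d)$. Since $J_p(h\mp d)=J_ph\mp J_pd$ and $\|h\mp d\|\ge\|d\|$, we get
$$2\langle g,J_ph\rangle+\tfrac12\|d\|^{p-2}D(z+d,z-d)\ge2\|d\|^{p-2}\|g\|^2.$$
Hence $\|g\|\le r^{p-1}\|d\|^{2-p}+\frac12D(z+d,z-d)^{1/2}$. The same bound holds with $h'$ in place of $h$. □

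## 3 The modulus of accretivity

In this section, we bound $D_B$ from below on $\mathcal B_\eta$ and then construct mappings attaining the bounds.

**Theorem 3.1** *Let $p\ge6$, $\eta>0$ and $R\ge2$. There are $c,K>0$, depending only on $p,\eta,R$, such that for all $B\in\mathcal B_\eta$ and all distinct $u,v$ of norm at most $R$,*
$$D_B(u,v)\ge\begin{cases}\exp(-K\|u-v\|^{-4}),&p=6,\\ c\|u-v\|^{k+2},&p>6.\end{cases}$$

*Proof* Replacing $B$ by $B(R\,\cdot)/R$ and $\eta$ by $\eta/R$, we may assume that $u,v$ and the points $a,a'$ of Definition 1.2 lie in the unit ball. Extend $B$ by Lemma 2.2. Put
$$\delta=\tfrac12\|u-v\|\le1,\qquad e_0=\frac{u-v}{2\delta},\qquad z_t=\frac{u+v}2+te_0,\qquad D_0=D(u,v).$$
Identify $y\in\ell_p^N$ with $\sum_{i=1}^Ny_ie_i$, and set
$$b_i(t,y)=\langle B(z_t+y),J_pe_i\rangle,\qquad0\le i\le N.$$
The coordinate map from $\tilde X$ to $\ell_p^{N+1}$ has norm one, so $b=(b_i)$ is 1-inverse-strongly accretive on $\ell_p^{N+1}$. In particular, each $b_i$ is nondecreasing in its own variable. By Rademacher's theorem, the Jacobian $T$ of $b$ exists almost everywhere, and
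$$\|T\|\le1,\qquad\langle TH,J_pH\rangle\ge\|TH\|^2\|H\|^{p-2}\quad(H\in\ell_p^{N+1}).\tag{3.1}$$

Fix $\varepsilon\in(0,1]$. Let $\xi_1,\dots,\xi_N$ be independent, with density proportional to $|x|^{-p-1-\varepsilon}$ on $|x|\ge l$, where $l$ is chosen so that $\mathbb E\|\xi\|^p=1$. By the law of large numbers, $\|\xi\|^p\to1$ in mean as $N\to\infty$.

Below, $o(1)$ refers to $N\to\infty$ and is uniform in $|t|<\delta$ and $0<r\le1$. The constants $c,K$ do not depend on $\delta,\varepsilon,N$.

**Step 1: a monotonicity formula.** Define
$$\Phi(t,r)=\mathbb E\langle B(z_t+r\xi),J_p\xi\rangle.$$
This function is Lipschitz. Since $\xi$ has a density, for almost every $(t,r)$ the matrix $T=T(t,r\xi)$ exists almost surely and we may differentiate under the expectation. Thus $\partial_r\Phi=\mathbb E\langle T\xi,J_p\xi\rangle$.

Let $\zeta_i$ be independent copies of the variable in (2.3), independent of $\xi$. Put $h=(\zeta_i\xi_i)_{i=1}^N$ and $\Delta=\mathbb E\langle Th,J_ph\rangle\ge0$. Separating diagonal and off-diagonal terms gives
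$$\Delta=(1+m)\sum_{i=1}^N\mathbb E\,T_{ii}|\xi_i|^p-m\,\partial_r\Phi.$$
Fix all coordinates of $\xi$ except $\xi_i$. Let $g(x)\ge0$ be the difference between the values of $b_i(t,r\xi)$ at $\xi_i=x$ and at $\xi_i=-x$, for $x\ge l$. Since $g$ is Lipschitz and $g(l)\ge0$, integration by parts gives
$$\int_l^\infty g'(x)x^{-1-\varepsilon}\,dx\le(1+\varepsilon)\int_l^\infty g(x)x^{-2-\varepsilon}\,dx.$$
Hence $r\,\mathbb E\,T_{ii}|\xi_i|^p\le(1+\varepsilon)\mathbb E\,b_i\xi_i^{\langle p-1\rangle}$. Summing over $i$, we obtain
$$\partial_r\Phi+s\Delta\le\frac{\nu\Phi}r,\qquad\nu=(1+s)(1+\varepsilon).\tag{3.2}$$
Therefore $r^{-\nu}\Phi(t,r)$ is nonincreasing in $r$. By continuity, this holds for every $t$.

**Step 2: two bounds for $\Phi$.** Choose $R_0\ge1$ with $2^pR_0^{2-p}\le\eta/2$. Apply Lemma 2.4 at $z_t$ to the increments $a-z_t$ and $a'-z_t$, with $d=y\in\ell_p^N$. It shows that $D(z_t+y,z_t-y)\ge\eta^2/4$ whenever $\|y\|\ge R_0$. Since $\xi$ is symmetric,
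$$\Phi(t,r)=\frac1{4r}\,\mathbb E\bigl[\|\xi\|^{p-2}D(z_t+r\xi,z_t-r\xi)\bigr].$$
Thus $\Phi(t,2R_0)\ge c$ for large $N$, and Step 1 yields
$$\Phi(t,r)\ge cr^\nu\qquad(0<r\le1).\tag{3.3}$$

Next put $w=1-|t|/\delta$ and $d=\delta we_0$. The points $z_t\pm d$ lie in the segment $[v,u]$. As $b_0(\cdot,0)$ is nondecreasing, $D\le D_0$ for any two points of this segment. Lemma 2.4 gives
$$\|B(z_t+y)-Bz_t\|\le2^pr^{p-1}(\delta w)^{2-p}+\sqrt{D_0}\qquad(\|y\|\le2r).\tag{3.4}$$
Since $\mathbb EJ_p\xi=0$, we may subtract $Bz_t$ in the definition of $\Phi$. The event $\|\xi\|>2$ then contributes $o(1)$, and so
$$\Phi(t,r)\le K\bigl(r^{p-1}(\delta w)^{2-p}+\sqrt{D_0}\bigr)+o(1).\tag{3.5}$$

**Step 3: the case $p>6$.** Take $t=0$ in (3.3) and (3.5). Letting $N\to\infty$ and then $\varepsilon\to0$, we get
$$cr^{1+s}\le r^{p-1}\delta^{2-p}+\sqrt{D_0}\qquad(0<r\le1).$$
Choose $r=c_1\delta^{1+1/\vartheta}$ with $c_1$ small. Since $p-2-s=\vartheta s$, the first term on the right is at most half the left side. As
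$$(1+s)(1+1/\vartheta)=1+k/2,\tag{3.6}$$
we conclude that $D_0\ge c\delta^{k+2}$.

**Step 4: a differential inequality for $p=6$.** Now $s=4$, and the powers of $r$ compared in Step 3 coincide. We gain from the right side of (3.1) instead.

Let $r_0=\exp(-\Lambda\delta^{-4})$, where $\Lambda$ will be chosen at the end. No constant below depends on $\Lambda$. Choose $\varepsilon$ with $r_0^{-5\varepsilon}\le2$, and then take $N$ large.

Write $\operatorname{Av}$ for the average over $t\in(-\delta,\delta)$. Put $\beta(t,r)=\mathbb E\,b_0(t,r\xi)-b_0(0,0)$, and define the following functions of $r$:
$$P=\operatorname{Av}(w^4\Phi),\qquad Q=\operatorname{Av}(w^4\Delta),\qquad Y=\operatorname{Av}(w^4\,\mathbb E\|T\xi\|),$$
$$E=\operatorname{Av}(w^{10}\partial_t\beta)=\frac{10}\delta\operatorname{Av}(\operatorname{sgn}(t)\,w^9\beta)\ge0.$$

Let $Z$ be an independent variable equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $\mathbb EZ=0$, $\mathbb EZ^5=10$ and $\mathbb EZ^6=22$. Put
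$$\kappa=\mathbb E\zeta/22,\qquad L=\kappa\delta w/r,\qquad H=h-\operatorname{sgn}(t)LZe_0.$$
We have $\|H\|\ge L$ and $\mathbb E(H\mid\xi)=22\kappa\xi$. Taking expectations in (3.1) and using Jensen's inequality gives
$$22L^6\partial_t\beta-220\kappa\operatorname{sgn}(t)L^5\partial_r\beta+\Delta\ge cL^4(\mathbb E\|T\xi\|)^2.$$
Multiply by $w^4$ and average. By the Cauchy–Schwarz inequality,
$$22\kappa^6(\delta/r)^6(E-rE')+Q\ge c(\delta/r)^4Y^2.\tag{3.7}$$

Let $r=e^{-\tau}$ with $0\le\tau\le\Lambda\delta^{-4}$, and let a dot denote $d/d\tau$. Set
$$A=r^{-\nu}P,\qquad U=22\kappa^6\delta^6r^{-5-\nu}E,\qquad V=A+U.$$
By (3.3), $A\ge c$. By (3.2), $\dot A\ge4r^{1-\nu}Q\ge0$. After multiplication by $r^{1-\nu}$, the first term of (3.7) becomes $\dot U-(4+\nu)U$. Consequently,
$$\dot V\ge9U+\tfrac34\dot A+c\delta^4r^{-3-\nu}Y^2.$$

If $\dot A\ge A$, this gives $\dot V\ge\frac34V$. Otherwise,
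$$4r^{\nu-1}A\le r^{\nu-1}(\nu A-\dot A)=P'\le32Y+o(1).$$
Since $r\ge r_0$ and $A\ge c$, it follows for large $N$ that $Y\ge r^{\nu-1}A/16$. Using $r^{\nu-5}\ge1/2$, we obtain $\dot V\ge9U+c\delta^4A^2$. In both cases,
$$\dot V\ge c\min\{V,\delta^4V^2\}\quad\text{almost everywhere}.$$
While $V\le\delta^{-4}$, the function $1/V$ decreases at rate at least $c\delta^4$. Since $V\ge c$ initially, it reaches $\delta^{-4}$ by time $K_1\delta^{-4}$ and grows exponentially afterwards. For $\Lambda\ge K_1$, we thus have
$$V\big|_{r=r_0}\ge\delta^{-4}e^{c(\Lambda-K_1)}.\tag{3.8}$$

**Step 5: conclusion for $p=6$.** Suppose that $D_0\le r_0^{10}$. Take $r=r_0$ and $\|y\|\le2r$. By (3.4) and the bound $\|B(z_t\pm d)-Bz_t\|\le\sqrt{D_0}$,
$$\|B(z_t+y)-B(z_t\pm d)\|\le Kr^5(\delta w)^{-4}.$$
Accretivity for the pairs $(z_t+y,z_t\pm d)$ now gives
$$\pm(\delta w)^5\bigl(b_0(t,y)-b_0(t\pm\delta w,0)\bigr)\le Kr^{10}(\delta w)^{-4}.$$
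Also $|b_0(t\pm\delta w,0)-b_0(0,0)|\le D_0/(2\delta)$. Hence $|\beta|\le Kr^{10}(\delta w)^{-9}+o(1)$. Together with (3.5), this shows that
$$E\le Kr^{10}\delta^{-10}+o(1),\qquad P\le Kr^5\delta^{-4}+o(1).$$
Therefore $V|_{r=r_0}\le K_2\delta^{-4}$ for large $N$. If $\Lambda$ is chosen with $e^{c(\Lambda-K_1)}>K_2$, this contradicts (3.8). Thus $D_0>\exp(-10\Lambda\delta^{-4})$. □

To state the converse, define for $0<\delta\le1$
$$\omega(\delta)=\begin{cases}0,&2<p<6,\\ \exp(-\delta^{-4}),&p=6,\\ \delta^k,&p>6.\end{cases}$$

**Theorem 3.2** *For each $p>2$ there is $\eta_p\in(0,1]$ with the following property. Let $e\ge0$ be a unit vector, and let $\delta,\chi\in(0,1]$ satisfy $\chi\ge\omega(\delta)$. Then there is $B:X\to X$ such that*

(i) *$Bx=\eta_p\chi x$ whenever $|x|\le\delta e$;*

(ii) *for every nonexpansive $S:X\to X$ and $0\le\phi\le\chi^{(p-2)/(2p-2)}$, the mapping $B+\eta_p\phi(I-S)$ is strongly accretive and belongs to $\mathcal B_{\eta_p}$.*

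For $p\ge6$, the choices $\chi=\omega(\delta)$ and $\phi=0$ give $D_B(\delta e,-\delta e)=4\eta_p\delta^2\omega(\delta)$. So the exponents $4$ and $k+2$ in Theorem 3.1 are both optimal.

*Proof* All constants in this proof depend only on $p$. Let $r_*$ be $0$, $\exp(-\delta^{-4})$ or $\delta^{1+1/\vartheta}$, according as $p<6$, $p=6$ or $p>6$. Put $\ell(r)=r/(r+\delta)$. From
$$r^s\ell(r)^{2-p}\le2^p(r^s+\delta^{p-2}r^{-\vartheta s})$$
and the choice of $r_*$, we get
$$r^s\ell(r)^{2-p}\le2^{p+1}\quad(r_*\le r\le1),\qquad\int_{r_*}^1t^{s-1}\ell(t)^{2-p}\,dt\le K.$$
Values at $r=0$ are understood as limits. On $[r_*,1]$, define
$$a(r)=r^{2s}\ell(r)^{2-p},\qquad\gamma(r)=(4s+4)^{-p}r^{2s}\ell(r)^2,$$
$$\psi(r)=r^s\Bigl(2^{p+1}+s\int_r^1t^{s-1}\ell(t)^{2-p}\,dt\Bigr).$$
On this interval,
$$a\le\psi\le Kr^s,\qquad\psi-mr\psi'=a,\qquad0\le r\gamma'\le(2s+2)\gamma,\qquad(a/\gamma)^{1/p}=(4s+4)/\ell.$$
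Extend $a,\gamma,\psi$ continuously by constants on $[0,r_*]$ and $[1,\infty)$. All three are bounded by $K$, and $\gamma,\psi$ are Lipschitz. With derivatives taken away from $0,r_*,1$, we have
$$\begin{gathered}\psi-mr\psi'\ge a,\qquad0\le r\psi'\le s\psi,\\ 0\le(r+\delta)\gamma'\le\tfrac12a^{1/p}\gamma^{1-1/p},\qquad\psi^2\le Ka^{2/p}\gamma^{1-2/p}.\end{gathered}\tag{3.9}$$

For $x\in X$, put $x^\sharp=(|x|-\delta e)_+\operatorname{sgn}x$ and $r=\|x^\sharp\|$. Define
$$B_0x=\psi(r)x^\sharp+\gamma(r)x.$$
We claim that $B_0$ is $c$-inverse-strongly accretive. Let $x$ move along a line with unit velocity $h$. At almost every time, the derivative of $x^\sharp$ is $h_1=h\mathbf 1_{\{|x|>\delta e\}}$, and that of $B_0x$ is
$$W=\psi h_1+r\psi'\dot r\,\hat x+\gamma h+\gamma'\dot r\,x,\qquad\hat x=x^\sharp/r,\quad\dot r=\langle h_1,J_p\hat x\rangle.$$
At almost every time with $r\in\{0,r_*,1\}$ we have $\dot r=0$, and the terms containing $\dot r$ are omitted.

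Put $\tau=\|h_1\|$ and $\Sigma=a\tau^p+\gamma\le K$. We have $|\dot r|\le\tau$, $\|x\|\le r+\delta$ and $\langle\hat x,J_ph\rangle=\langle\hat x,J_ph_1\rangle$. By (3.9) and Young's inequality, $(r+\delta)\gamma'\tau\le\Sigma/2$ and $\psi^2\tau^2\le K\Sigma$. Using (2.2), we obtain
$$\langle W,J_ph\rangle\ge(\psi-mr\psi')\tau^p+\gamma-\Sigma/2\ge\Sigma/2,$$
$$\|W\|^2\le\bigl((1+s)\psi\tau+\gamma+\Sigma/2\bigr)^2\le K\Sigma.$$
Integration along segments and the Cauchy–Schwarz inequality prove the claim.

For $|x|\le\delta e$ we have $B_0x=\gamma(r_*)x$. Moreover, $\gamma(r_*)\le\omega(\delta)/2$. This is immediate for $p\le6$. For $p>6$, it follows from $\ell(r_*)\le r_*/\delta$ and (3.6). Also $\langle B_0(2e)-B_0(0),Je\rangle\ge1$.

Now consider $B'=(\chi-\gamma(r_*))I+\phi(I-S)$. Given $x\ne y$, let $q=\|(I-S)x-(I-S)y\|/\|x-y\|$. The second inequality of Lemma 2.1 and the nonexpansivity of $S$ give
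$$D_{B'}(x,y)\ge(\chi/2+c\phi q^p)\|x-y\|^2.$$
The bound on $\phi$ implies $\phi^2q^2\le(\phi q^p)^{2/p}\chi^{1-2/p}$, so
$$\|B'x-B'y\|^2\le4(\chi+\phi q^p)\|x-y\|^2.$$
Thus $B'$ is strongly accretive and $c$-inverse-strongly accretive. The sum $B_0+B'$ is then $\eta_p$-inverse-strongly accretive for some $\eta_p\in(0,1]$. Its values at $2e$ and $0$ differ by at least 1 in norm. Hence $B=\eta_p(B_0+(\chi-\gamma(r_*))I)$ has both required properties. □

**Remark 3.1** Theorem 3.1 needs $B$ to be defined on $X$. If $C$ is a line, any nondecreasing 1-Lipschitz function defines a 1-inverse-strongly accretive mapping on $C$, and it may be constant on an interval. All our lower bounds use $C=X$ and $B_2=0$, so they apply within the setting of [1]. In that case $G=I-\mu_1B_1$, and (1.1) says that $x^*=y^*$ is a zero of $B_1$.

## 4 Implicit iterative schemes

In this section, we find the worst-case error of the two nets of [1]:
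$$x_t=tf(x_t)+(1-t)\Pi_C(I-\theta_tF)Gx_t,\tag{4.1}$$
$$x_t=\Pi_C(I-tF)Gx_t.\tag{4.2}$$
Here $0\le\theta_t\le t$, and $f:C\to C$ is a contraction with coefficient $\rho<1$. The mapping $F:C\to X$ is $\alpha$-strongly accretive and $\lambda$-strictly pseudocontractive, with $\alpha,\lambda\in(0,1)$ and $\alpha+\lambda>1$. Strict pseudocontractivity means that $I-F$ is $\lambda$-inverse-strongly accretive. It follows that $I-F$ is a contraction with coefficient $\rho'=\sqrt{(1-\alpha)/\lambda}$. We do not assume weak continuity of $J$.

From now on, constants may depend on $p,\eta,\mu_1$, and in this section also on $\rho,\alpha,\lambda$.

**Lemma 4.1** *Let $p\ge6$, let (1.1) be admissible, and let $R>0$. For $x\in C$ with $\|x-x^*\|\le R$,*
$$\|Gx-x^*\|^2\le\|x-x^*\|^2-c\,\Psi(\|Gx-x^*\|),\tag{4.3}$$
*where $\Psi(d)=d^{k+2}$ for $p>6$, $\Psi(d)=\exp(-Kd^{-4})$ for $p=6$, and $\Psi(0)=0$. The constants may also depend on $R$. In particular, the solution is unique.*

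*Proof* Put $y=\Pi_C(I-\mu_2B_2)x$. By (2.1), $\|Gx-x^*\|\le\|y-y^*\|\le\|x-x^*\|$. Apply (2.1) and Theorem 3.1 to $B_1$ at $y,y^*$, and use that $\Psi$ is increasing. □

Let $\epsilon(t)$ be $1$, $(\log\frac1t)^{-1/4}$ or $t^{1/(k+1)}$, according as $p<6$, $p=6$ or $p>6$.

**Theorem 4.1** *For all sufficiently small $t>0$, the following hold for both (4.1) and (4.2).*

(i) *If the system is admissible and $\|f(x^*)\|,\|Fx^*\|\le1$, then $\|x_t-x^*\|\le K\epsilon(t)$.*

(ii) *If $\eta\le\eta_p$, there are such data, with a unique solution, for which $\|x_t-x^*\|\ge\epsilon(t)/3$.*

*Proof* (i) Comparing each equation with $x^*=Gx^*$ bounds $\|x_t-x^*\|$ by
$$\frac{\|f(x^*)-x^*\|+\|Fx^*\|}{1-\rho}\quad\text{or}\quad\frac{\|Fx^*\|}{1-\rho'},$$
respectively. This settles the case $p<6$. The equations then also give $\|x_t-Gx_t\|\le Kt$.

For $p\ge6$, put $d=\|Gx_t-x^*\|\le K$. Then $\|x_t-x^*\|\le d+Kt$, and (4.3) yields $\Psi(d)\le K(td+t^2)$. Hence either $d\le t$ or $\Psi(d)\le Ktd$. In both cases, $d\le K\epsilon(t)$.

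(ii) Apply Theorem 3.2 with $\delta=\epsilon(t)$ and $\chi=2t/(\mu_1\eta_p\delta)$. For small $t$ we have $\omega(\delta)\le\chi\le1$. Take $C=X$, $B_1=B$, $B_2=0$, $f\equiv e$, $Fx=x-e$ and $\theta_t=0$. Then $x^*=0$, and both equations become
$$x_t=te+(1-t)(x_t-\mu_1Bx_t).$$
The number $\sigma=t/(t+(1-t)\mu_1\eta_p\chi)$ lies in $[\delta/3,\delta]$ when $t\le1/2$. By Theorem 3.2(i), the unique solution of the equation is $x_t=\sigma e$. □

## 5 Explicit iterative schemes

In this section, we compare plain iteration first with all nonexpansive schemes and then with arbitrary algorithms.

**Algorithm 5.1** Given $x_0\in C$ with $\|x_0\|\le1$, let $x_{n+1}=Gx_n$.

**Theorem 5.1** *Let $p\ge6$, and let (1.1) be admissible. For $n\ge2$, Algorithm 5.1 satisfies*
$$\|x_n-x^*\|\le\begin{cases}K(\log n)^{-1/4},&p=6,\\ Kn^{-1/k},&p>6.\end{cases}$$

*Proof* Put $d_n=\|x_n-x^*\|\le2$. By (4.3), $d_{n+1}^2+c\Psi(d_{n+1})\le d_n^2$. For $p=6$, summation gives $cn\Psi(d_n)\le4$, which is the assertion. For $p>6$ and $d_{n+1}>0$,
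$$d_{n+1}^{-k}-d_n^{-k}\ge d_{n+1}^{-k}\bigl(1-(1+cd_{n+1}^k)^{-k/2}\bigr)\ge c'>0,$$
and summation again finishes the proof. □

**Algorithm 5.2** (Nonexpansive schemes) Given $x_0\in C$, let
$$x_{n+1}=W_n(x_0,\dots,x_n,Gx_0,\dots,Gx_n).$$
Here each $W_n:C^{2n+2}\to C$ is nonexpansive for the maximum norm, and $x_0$ and $W_n$ do not depend on $B_1$.

This includes Algorithm 5.1 and the Mann and Halpern iterations. For all $\alpha_n,\beta_n,\gamma_n\in[0,1]$, it also includes the two explicit schemes of [1]:
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)\Pi_C(I-\gamma_nF)Gx_n,$$
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\Pi_C(I-\alpha_nF)Gx_n.$$

**Theorem 5.2** *Let $C=X$, $B_2=0$ and $\eta\le\eta_p$. For every scheme of the form of Algorithm 5.2 and every $n\ge1$, there is an admissible system with a unique solution such that*
$$\|x_n-x^*\|\ge\frac12\begin{cases}1,&2<p<6,\\(\log4n)^{-1/4},&p=6,\\(4n)^{-1/k},&p>6.\end{cases}$$

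*Proof* Let $\delta$ be twice the right side, and let $\chi=1/(4n)\ge\omega(\delta)$. With $B$ from Theorem 3.2, put $B^\pm=B\mp\eta_p\chi\delta e$. These mappings belong to $\mathcal B_\eta$ and have the unique zeros $\pm\delta e$.

The corresponding nonexpansive mappings $G^\pm$ differ by a constant vector of norm at most $4\chi\delta$. By induction, the two runs satisfy $\|x_j^+-x_j^-\|\le4j\chi\delta$. Thus $\|x_n^+-x_n^-\|\le\delta$, whereas the two solutions are $2\delta$ apart. One of the errors is therefore at least $\delta/2$. □

Finally, we remove all restrictions on the form of the method. An *algorithm with $n$ evaluations* chooses points $z_1,\dots,z_n\in X$ in turn, receives the vectors $B_1z_i$, and returns a point $z$. Each choice may depend on the earlier answers and on a random seed. The other data of (1.1) are known to the algorithm.

**Theorem 5.3** *Let $C=X$, $B_2=0$ and $\eta\le\eta_p$. For every algorithm with $n\ge1$ evaluations, there is an admissible system with a unique solution such that, with probability at least $4/5$,*
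$$\|z-x^*\|\ge\frac16\begin{cases}1,&2<p<6,\\(2\log8n)^{-1/4},&p=6,\\(8n)^{-(2-2/p)/k},&p>6.\end{cases}$$

*Proof* Let $\delta$ be six times the right side, and put
$$b=\frac1{8n},\qquad\chi=b^{2-2/p},\qquad\phi=b^{1-2/p}.$$
Then $\chi\ge\omega(\delta)$, $\phi=\chi^{(p-2)/(2p-2)}$ and $\chi/\phi=b$.

For a large integer $N$, choose disjoint nonnegative unit vectors $e_{jl}\in X$, where $1\le j\le2n$ and $1\le l\le N$. Set
$$h=\delta(2nN)^{-1/p},\qquad e=(2nN)^{-1/p}\sum_{j,l}e_{jl},\qquad x_{jl}=h^{-1}\langle x,J_pe_{jl}\rangle.$$
By Hölder's inequality,
$$h^p\sum_{j,l}|x_{jl}|^p\le\|x\|^p.\tag{5.1}$$
Let $\sigma_{jl}$ be independent uniform signs, and let $[\,\cdot\,]$ denote truncation to $[-1,1]$. Define $q_0=1$ and
$$v_j=h\sum_l\sigma_{jl}e_{jl},\qquad q_j(x)=\frac1N\sum_l\sigma_{jl}[x_{jl}],\qquad Sx=\sum_{j=1}^{2n}(q_{j-1}(x)-b)_+v_j.$$
By Jensen's inequality and (5.1), $S$ is nonexpansive. Let $B_1=B+\eta_p\phi(I-S)$, where $B$ is given by Theorem 3.2. Note that $B$ does not depend on the signs.

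Put $a_0=1$ and $a_j=(a_{j-1}-b)/(1+b)$. Each step decreases $a_j$ by at most $2b$, so $1/2\le a_j\le1$ for $j\le2n$. The point $x^*=\sum_{j=1}^{2n}a_jv_j$ satisfies $|x^*|\le\delta e$ and $Sx^*=(1+b)x^*$. Hence it is the unique zero of $B_1$, and the system is admissible.

Fix the seed of the algorithm. Consider a modified run in which the $i$th answer is computed using only the first $i$ terms of $S$. In this run, $z_i$ depends only on the signs with $j<i$, and $z$ depends only on those with $j\le n$.

For $j\ge i$, the variable $q_j(z_i)$ therefore has mean zero and variance at most $1/N$. By Chebyshev's inequality, with probability at least $1-2n^2/(Nb^2)$ we have $q_j(z_i)\le b$ for all $i\le n$ and $j\ge i$. On this event every omitted term vanishes, so the modified run coincides with the true run.

Conditionally on the modified output $z$, the $nN$ events $\sigma_{jl}z_{jl}\le0$ with $j>n$ are independent, and each has probability at least $1/2$. Each implies $|z_{jl}-x^*_{jl}|\ge1/2$. With probability tending to one as $N\to\infty$, at least $nN/4$ of them occur. In that case, (5.1) gives
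$$\|z-x^*\|\ge\frac\delta2\,8^{-1/p}\ge\frac\delta6.$$

Both probability estimates are uniform in the seed. For large $N$, the true run thus has error at least $\delta/6$ with probability at least $4/5$ over the signs and the seed. Some fixed choice of signs then has this property over the seed alone. □

Combining Theorems 5.1 and 5.3 gives the cost of a prescribed accuracy.

**Corollary 5.1** *Let $\eta\le\eta_p$. Let $\mathcal N(\epsilon)$ be the least number of evaluations with which an algorithm can find $x^*$ to within $\epsilon$, with probability at least $1/2$, for every admissible system with a unique solution. For all sufficiently small $\epsilon>0$:*

(i) *$\mathcal N(\epsilon)=\infty$ if $2<p<6$;*

(ii) *$\exp(c\epsilon^{-4})\le\mathcal N(\epsilon)\le\exp(K\epsilon^{-4})$ if $p=6$;*

(iii) *$c\,\epsilon^{-p/\vartheta}\le\mathcal N(\epsilon)\le K\epsilon^{-(2p-2)/\vartheta}$ if $p>6$.*

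## References

1. Latif, A, Al-Mazrooei, AE, Bin Dehaish, BA, Yao, JC: Hybrid viscosity approximation methods for general systems of variational inequalities in Banach spaces. Fixed Point Theory Appl. **2013**, 258 (2013)
2. Ceng, LC, Wang, CY, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375-390 (2008)
3. Yao, Y, Liou, YC, Kang, SM, Yu, YL: Algorithms with strong convergence for a system of nonlinear variational inequalities in Banach spaces. Nonlinear Anal. **74**, 6024-6034 (2011)
4. Aoyama, K, Iiduka, H, Takahashi, W: Weak convergence of an iterative sequence for accretive operators in Banach spaces. Fixed Point Theory Appl. **2006**, 35390 (2006)
5. Kohlenbach, U, Sipoş, A: The finitary content of sunny nonexpansive retractions. arXiv:1812.04940
6. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981
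7. Kohlenbach, U, Powell, T: Rates of convergence for iterative solutions of equations involving set-valued accretive operators. arXiv:1908.06734
8. Martín, M, Merí, J, Popov, M: On the numerical index of real $L_p(\mu)$-spaces. arXiv:0903.2704
9. Wu, J: Finite-codimensional geometry and nonlinear rigidity in Banach spaces. arXiv:2612.43981
10. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
11. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. Adv. Neural Inf. Process. Syst. **29** (2016)
12. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
13. Heinrich, S: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72-104 (1980)
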